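# Strategic Classification with Neighbors as Witnesses

Claude

*Autonomous unpublished manuscript*

## Abstract

When users can modify their features, even an unrestricted model class may fall far short of its non-strategic accuracy. Graph neural networks appear to make matters worse, since they let one user's response trigger another's. We show that the same dependence can nearly eliminate the loss. For any classifier on a connected graph with at least two features, we construct a randomized classifier with one more message-passing layer. Outside a set of inputs of probability $\varepsilon$, all users but one receive their non-strategic prediction with probability at least $1-\varepsilon$, and nobody moves farther than $\varepsilon$. This holds under myopic best responses, and in every subgame-perfect equilibrium of farsighted users. We assume that users know one another's features, value each round's prediction, and make no side payments. The system observes reported features exactly, but knows only bounds on users' inner-product-norm costs and on their patience. We also treat noisy knowledge of neighbors, and we bound the loss of deterministic classifiers by the domination number of the graph.

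## 1 Introduction

A published decision rule changes the data to which it is applied, because people adjust their features to obtain the decisions they want. *Strategic classification* (Brückner & Scheffer, 2011; Hardt et al., 2016) asks how well a system can predict in spite of this. Many of the answers are negative. Robustness places a burden on qualified users (Milli et al., 2019). Classes of VC dimension one can become unlearnable (Filmus et al., 2026). Universal approximators cease to be universal, and the best attainable accuracy can approach $1/2$ (Trachtenberg & Rosenfeld, 2025).

These results concern classifiers that look at one user at a time. Eilat et al. (2023) removed this restriction by studying graph neural networks (GNNs), in which a prediction also depends on the user's neighbors. They asked whether the system or its users gain more from the graph. For linear GNNs and myopic users they found long cascades of manipulation, and an example in which the best robust threshold loses a third of the accuracy. They left richer architectures open.

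We show that with one additional nonlinear layer, the advantage passes almost entirely to the system.

To see the idea, consider a lender who scores applicants in a social network. The lender assigns each applicant a friend as her *witness*. The witness earns a small bonus for making a tiny change to her own features that encodes the applicant's score. The applicant's decision is read from the witness's features, so the applicant has no immediate reason to manipulate.

A farsighted applicant defeats this scheme. She fakes her features, waits for the witness to update the code in order to keep the bonus, and is accepted. The classifier has no memory, so it cannot tell the two encodings apart in time. Our main step is to make testimony *lock*. We place the codewords on hyperplanes, at spacing $s$. Seen from a point off the hyperplanes, all messages cost the same up to $O(s^2)$, whereas changing a message costs $\Omega(s)$. An incentive between these scales makes the first message truthful and every revision unprofitable.

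Under the assumptions of Section 2, which include exact observation of reports and no side payments, we prove the following.

- **Universality.** On a connected graph with informed users, a randomized classifier reproduces any target, up to $\varepsilon$, for all users but one (Theorem 1). Strategic learning then reduces to ordinary learning, up to an additive $1/n$ and a stability term (Corollary 1).
- **Noisy knowledge.** Suppose features take finitely many values and neighbors guess a user's target prediction independently, with advantage $\tau$. On graphs of minimum degree $\delta$, the loss is $O(1/(\tau^2\delta))$ (Theorem 2).
- **Deterministic classifiers.** With informed users, the errors can be confined to any dominating set (Theorem 3). For one-layer classifiers, arbitrarily cheap manipulation, and stable outcomes in which no rejected user has moved, the worst-case loss is $(1+o(1))\ln\delta/\delta$ (Theorem 4).

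### 1.1 Related work

**Strategic classification.** Braverman & Garg (2020) study randomized classifiers, and Rosenfeld & Rosenfeld (2024) study unknown costs. Both consider independent responses, for which randomization does not restore accuracy in general (Proposition 1). Hossain et al. (2024) allow externalities between users and prove learning guarantees at Nash equilibrium, with predictions that depend only on a user's own features. The closest works are Eilat et al. (2023), whose model we extend, and Trachtenberg & Rosenfeld (2025), whose impossibility result we circumvent by using the graph.

**Implementation and peer information.** Asking agents about one another is a classical idea (Maskin, 1999). Kartik, Tercieux & Holden (2014) implement arbitrary social choice functions when there is a small preference for honesty and agents can be punished separately. For a single round, our argument is an instance of their logic. We also borrow small-probability rewards from Abreu & Matsushima (1992), and scoring against a peer's report from Miller et al. (2005). Decisions that ignore one's own report are the basis of impartial selection (Alon et al., 2011), and Bloch & Olckers (2022) elicit information from friends in a network. Our setting differs in having no messages, transfers or memory, and in letting users revise their features indefinitely after observing one another.

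**Codes and commitment.** Embedding a message by rounding to a sublattice is quantization index modulation (Chen & Wornell, 2001). Caruana & Einav (2008) show that switching costs can create commitment. Here the designer obtains such costs from the geometry of the feature space.

## 2 Learning setup

There are $n\ge2$ users, who form the nodes of an undirected graph $G$. User $i$ has true features $x_i\in\mathbb R^\ell$ and a label $y_i\in\{\pm1\}$. We call $x=(x_1,\dots,x_n)$ a *profile*. Unless stated otherwise, $\ell\ge2$. All functions are Borel, and $\|\cdot\|$ is the Euclidean norm.

**Graph-based classifiers.** A *target* $f$ assigns a prediction $f_i(x)\in\{\pm1\}$ to each user. It may be any model trained on unmodified data. The system deploys a classifier $h$, where $h_i(z)\in[0,1]$ is the probability that $i$ is accepted when the reported profile is $z$. We call $h$ *deterministic* if its values lie in $\{0,1\}$.

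A target or classifier has *depth* $K$ if its $i$-th output depends only on users within graph distance $K$ of $i$. Thus we allow arbitrary message and update functions, and edge attributes that the system fixes in advance.

**Strategic inputs.** Play lasts $T\le\infty$ rounds and starts from $z^0=x$. In round $t$, users simultaneously choose positions $z_i^t\in\mathbb R^\ell$, which then become public. The utility of user $i$ is

$$
\sum_{t=1}^{T}\Big(v_{i,t}\,h_i(z^t)-\beta_{i,t}\,\|z_i^t-z_i^{t-1}\|_i\Big). \tag{1}
$$

Here $v_{i,t},\beta_{i,t}>0$, the sums $V_{i,t}=\sum_{t'\ge t}v_{i,t'}$ are finite, and $\|\cdot\|_i$ is a norm induced by an inner product. Users know these preferences. The system knows only a constant $C\ge1$ for which, for all $i,t,w$:

- **(A1)** $\|w\|\le\|w\|_i\le C\|w\|$ and $\beta_{i,t}\le Cv_{i,t}$.
- **(A2)** $V_{i,t}\le C\beta_{i,t}$.

Our deterministic constructions need only (A1). As an example, Euclidean costs with discounting, $v_{i,t}=2\lambda^t$ and $\beta_{i,t}=\beta\lambda^t$, satisfy both conditions when $\beta\le2C$ and $\beta(1-\lambda)\ge2/C$.

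**User responses.** Each user has a *type*, which includes $x_i$, and types are drawn from a common prior. Users are *informed* if they all know $x$, as in Eilat et al. (2023). We consider two kinds of behavior.

*Myopic* users are informed. In round $t$ each maximizes the $t$-th term of Eq. (1), supposing that the others stay at $z^{t-1}$. With $v_{i,t}=2$ and Euclidean costs, these are the dynamics of Eilat et al.

*Farsighted* users play an *equilibrium*, possibly in mixed strategies. This means that at every history, every type's continuation strategy is optimal given the others' strategies and her beliefs about their types. Beliefs come from the prior in round 1, and we place no restriction on them afterwards. For informed users this is subgame perfection.

**A baseline.** Without the graph, or without knowledge of neighbors, accuracy can be close to chance.

**Proposition 1.** *Let $\|x^+-x^-\|=\Delta$. Let the labels be uniform, let $x_i=x^{y_i}$, and let the inverse cost scales $1/\beta_i$ be uniform on $[1,2]$, with all labels and scales independent. Take $T=1$, $v=2$ and Euclidean costs. Suppose that $h$ has depth $0$, or that each user knows only her own features and cost. Then expected accuracy in equilibrium is at most $(1+\Delta)/2$.*

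The proof is in Appendix B.1. For informed users on a connected graph, Theorem 1 with $C=4$ gives accuracy arbitrarily close to $1-1/n$, or better, on the same population.

## 3 Witnesses: construction and analysis

### 3.1 The witness layer

A *witness structure* gives each user $i$ a possibly empty set of neighbors, her *witnesses*, such that the relation "$j$ is a witness of $i$" has no directed cycles. We then call $i$ a *client* of $j$. A user with at least one client is a *signer*. Let $k\ge1$ bound the number of clients of any user.

**Messages.** Color $\mathbb Z^{\ell-1}$ by $\{\pm1\}^k$ so that every point of $\mathbb R^{\ell-1}$ is within distance $R\ge1$ of every color. Using the first coordinate modulo $2^k$ allows $R=2^k+\sqrt\ell$. If $k<\ell$, using the parities of the first $k$ coordinates allows $R=\sqrt\ell$.

Choose $p\in(0,1]$, $\tau\in(0,\frac12]$ and $r\in(0,p/C]$, and put $\rho=r/(2C)$. Choose also $\kappa\in(0,\rho/2]$ and an offset $u\in\mathbb R$. Define

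$$
s=\frac{p\tau\kappa}{8kC^4R^2},\qquad \eta=\frac{s}{4C},\qquad \xi=\frac{(CRs)^2}{\kappa}=\frac{p\tau s}{8kC^2}. \tag{2}
$$

These satisfy $s\le Rs\le\kappa/16\le\rho/32$ and $\xi<\eta\le s/4$.

Call the first coordinate of a point its *height*, and let $L=u+\rho\mathbb Z$. The *safe* points and the *tentative* points are, respectively,

$$
\Sigma=L\times s\mathbb Z^{\ell-1},\qquad \Sigma'=(L\pm\eta)\times s\mathbb Z^{\ell-1}.
$$

A *cluster* consists of a safe point and the two tentative points beside it. Distinct clusters are at least $s$ apart. A signer located at $(a,sw)$ sends a *message* with one bit per client, given by the leading bits of the color of $w$. The message is constant on each cluster. Let $e_j(z)$ be the fraction of $j$'s clients $i$ whose bit differs from $f_i(z)$.

**Bonuses.** We use two versions of the construction. Each specifies which points are *signed*, and gives each signer $j$ a bonus $b_j(z)\in[0,1]$. The bonus is zero if $z_j$ is not signed.

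- In the *randomized version*, the signed points are $\Sigma$. On them, $b_j(z)=1-q\,e_j(z)$, where $q=s/(2C)$. We assume (A1) and (A2).
- In the *deterministic version*, $p=1$, $\tau=\frac12$, and the signed points are $\Sigma\cup\Sigma'$. The bonus is $1$ on $\Sigma$, and it is $\mathbf 1\{e_j(z)=0\}$ on $\Sigma'$. We put $q=0$ and assume only (A1).

In both versions, the bonus at a safe point is at least $1-q$, and

$$
qV_{j,t}\le\beta_{j,t}\,s/2. \tag{3}
$$

**The classifier.** The *verdict* $g_i(z)$ equals $1$ if more than half of $i$'s witnesses are at signed points whose bit for $i$ is $+1$. Otherwise it equals $0$. We deploy

$$
h_i(z)=\begin{cases}p\,b_i(z)+(1-p)\,g_i(z)&\text{if $i$ is a signer},\\ g_i(z)&\text{otherwise}.\end{cases} \tag{4}
$$

Computing $h_i$ requires only $z_i$, together with the positions and $f$-outputs of $i$'s neighbors. So if $f$ has depth $K$, then $h$ has depth $K+1$.

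**Regular profiles.** A profile $x$ is *$r$-stable* if $f(z)=f(x)$ whenever $\max_i\|z_i-x_i\|\le r$. It is *regular* if, in addition, the height of every $x_i$ is at distance at least $\kappa$ from $L$.

**Lemma 1.** *Fix a distribution of $x$, a target $f$ of depth $K$, and $\varepsilon\in(0,1)$. There is a target $\tilde f$ of depth $K$ such that, for all sufficiently small $r$ and suitable $\kappa,u$, the following holds with probability at least $1-\varepsilon$: the profile $x$ is regular for $\tilde f$, and $\tilde f(x)=f(x)$. If $x$ takes finitely many values, this probability can be made $1$.*

The proof is in Appendix A.1.

### 3.2 Analysis

Let $d_j(w)$ be the $\|\cdot\|_j$-distance from $w$ to $\Sigma$. Then $d_j(w)\le C(\rho/2+Rs)\le r/2$.

A move of signer $j$ from $w$ to $w'$, possibly with $w'=w$, is *admissible* if $w'$ is signed and

$$
\|w'-w\|_j\le d_j(w)+s/2.
$$

For a non-signer, only staying in place is admissible.

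**Lemma 2.** *An admissible move from a signed point stays in its cluster. A user who makes only admissible moves remains within Euclidean distance $r$ of her true features.*

*Proof.* At a signed point, $d_j\le C\eta=s/4$. The move therefore has length at most $3s/4$ and cannot reach another cluster. A signer's first move has length at most $r/2+s/2$, and clusters have diameter $2\eta\le s/2$. Her total displacement is thus at most $r/2+s\le r$. ∎

**Locking.** We first show that testimony is never revised. This holds off the equilibrium path too, which rules out both waiting for a witness to update and trading favors.

**Proposition 2.** *In every equilibrium, at every history, every type of every user almost surely makes an admissible move.*

*Proof.* Order the users so that witnesses precede their clients, and use induction. Fix a user $j$, her type, and a history before round $t$ at which she is located at $w$.

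Her witnesses move admissibly at all histories. They therefore occupy signed points in round $t$, and by Lemma 2 their messages never change afterwards, whatever $j$ does. Their round-$t$ moves are simultaneous with hers. Hence the distribution of all her verdicts from round $t$ on does not depend on her strategy.

It follows that $j$ maximizes her *own part* of the continuation utility, namely the bonus terms minus the costs. If she is not a signer, this part consists of costs alone, and she stays.

Suppose she is a signer, and write $v,V,\beta$ for her round-$t$ parameters. Her *safe plan* is to move to a nearest safe point and stay there. This plan is admissible. By Eq. (3), its own part is at least

$$
p(1-q)V-\beta d_j(w)\ \ge\ pV-\beta\big(d_j(w)+s/2\big). \tag{5}
$$

A move longer than $d_j(w)+s/2$ yields strictly less, since bonuses total at most $pV$. Ending the round at an unsigned point yields at most $pV-pv$. This is also strictly less, because

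$$
\beta\big(d_j(w)+s/2\big)<\beta r\le Cvr\le pv. \tag{6}
$$

Thus replacing an inadmissible move and its continuation by the safe plan is a strict improvement. ∎

**Nearly equal prices.** Locking is useful only if the first message is correct. This is where we use a second dimension. Let $a_j$ be the height of $x_j$, and let $\nu_j=\min_{w\in\mathbb R^{\ell-1}}\|(1,w)\|_j\ge1$.

**Lemma 3.** *Let $|a-a_j|\ge\kappa/2$. Every point of height $a$ is at $\|\cdot\|_j$-distance at least $\nu_j|a-a_j|$ from $x_j$. Every color occurs on $\{a\}\times s\mathbb Z^{\ell-1}$ at distance at most $\nu_j|a-a_j|+\xi$.*

*Proof.* Project $x_j$ onto the hyperplane of height $a$, orthogonally in $j$'s inner product. The projection lies at distance $A=\nu_j|a-a_j|\ge\kappa/2$ from $x_j$. Every color occurs within $\|\cdot\|_j$-distance $CRs$ of the projection. By Pythagoras' theorem, such a point is at distance at most

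$$
\sqrt{A^2+(CRs)^2}\le A+\frac{(CRs)^2}{2A}\le A+\xi
$$

from $x_j$. ∎

**Truthful testimony.** A *$\tau$-guess* of $j$ about $i$ is a function of $j$'s type that, given any such type, equals $f_i(x)$ with probability at least $\frac12+\tau$. For informed users we take the guess to be $f_i(x)$.

**Proposition 3.** *Suppose all possible profiles are regular. In the randomized version, suppose each signer has a $\tau$-guess about each client. In the deterministic version, suppose users are informed. Then an equilibrium exists, and in every equilibrium, almost surely:*

1. *non-signers never move;*
2. *each signer moves only in round 1, by at most $r$, to a signed point whose message consists of her guesses.*

*The same two conclusions hold for myopic users.*

*Proof.* Existence is proved in Appendix A.2. By Proposition 2, all equilibrium play is admissible, which gives the first conclusion. By Lemma 2 and stability, any admissible play satisfies $f(z^t)=f(x)$ for all $t$.

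Fix a signer $j$ with round-1 parameters $v,V,\beta$. Put $D=\nu_j\operatorname{dist}(a_j,L)$, so that $d_j(x_j)\ge D$. We compare the own parts of her admissible strategies.

*Randomized version.* Each cluster contains just one signed point, so she cannot move after round 1. A first move to $w$ is worth

$$
pV\big(1-q\,\mathbb E[e_j\mid\text{her type}]\big)-\beta\|w-x_j\|_j.
$$

By Lemma 3, the message consisting of her guesses is available at distance at most $D+\xi$, and this move is admissible. Any other message saves at most $\beta\xi\le CV\xi$ in cost. It also raises the expectation of $e_j$ by at least $2\tau/k$, which by Eq. (2) loses at least

$$
pVq\cdot\frac{2\tau}{k}=8CV\xi.
$$

She therefore sends her guesses.

*Deterministic version.* Consider the level of $L$ nearest to $a_j$, and the tentative hyperplane between it and $x_j$. By Lemma 3, the correct message occurs on that hyperplane at distance at most $D-\nu_j\eta+\xi<D$.

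Let $D^*<D$ be the distance to a nearest tentative point with the correct message. Moving there and staying is admissible, and is worth $V-\beta D^*$. A first move to a safe point is worth at most $V-\beta D$, which is smaller. An admissible first move to a tentative point with a wrong message is worth at most $V-v$, which is smaller by Eq. (6). Finally, a first move to a correct tentative point is worth at most $V-\beta D^*$, with equality only if she never moves again. This gives the second conclusion.

*Myopic users.* A user's current verdict does not depend on her current position. In round 1, Eqs. (5) and (6) and the comparisons above apply with $V$ replaced by $v$ and the other users held at $x$. So the same moves are made. Afterwards every signer has bonus $1$, and no user can increase her $h_i$ by moving. ∎

## 4 Learning and universality

**Informed users.** A spanning tree suffices for our main result.

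**Theorem 1.** *Let $G$ be connected and $\ell\ge2$. Fix a distribution of $x$, a target $f$ of depth $K$, a user $o$, and constants $C\ge1$ and $\varepsilon\in(0,1)$. There are a randomized classifier $h$ of depth $K+1$ and a set of profiles of probability at least $1-\varepsilon$ with the following property.*

*For every profile $x$ in this set, every horizon $T\le\infty$, and all informed users satisfying (A1) and (A2), a subgame-perfect equilibrium exists. In every such equilibrium, and also under myopic responses:*

1. *each user moves at most once, in round 1, and by at most $\varepsilon$;*
2. *in every round, each user $i\ne o$ receives the prediction $f_i(x)$ with probability at least $1-\varepsilon$.*

*Proof.* Root a spanning tree at $o$, and make each other user's parent her only witness. Apply Lemma 1 with $r\le\varepsilon/C$, and build the randomized version for $\tilde f$ with $p=\varepsilon$ and $\tau=\frac12$.

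Fix a regular $x$ with $\tilde f(x)=f(x)$. Since users are informed, Proposition 3 applies with the prior concentrated on $x$. Every parent sends the correct bits, so $g_i=\mathbf 1\{f_i(x)=1\}$ for all $i\neq o$. By Eq. (4), $|h_i-g_i|\le\varepsilon$. ∎

The construction treats $f$ as a black box, so training need not simulate user responses. Let $\operatorname{err}(f)$ be the expected fraction of users with $f_i(x)\ne y_i$.

**Corollary 1.** *Under the assumptions of Theorem 1, build the same layer directly on $f$, with any $r\le\varepsilon/C$, with $\kappa=\varepsilon\rho/(2n)$, and with a published offset $u$ drawn uniformly from $[0,\rho)$. For every distribution of $(x,y)$, the expected fraction of misclassified strategic users is at most*

$$
\operatorname{err}(f)+\frac1n+2\varepsilon+\Pr[x\text{ is not $r$-stable}].
$$

*Proof.* Some height lies within $\kappa$ of $L$ with probability at most $2n\kappa/\rho=\varepsilon$. On regular profiles, the expected fraction of predictions that differ from $f(x)$ is at most $1/n+\varepsilon$. On all other profiles, bound the error by $1$. ∎

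If $f$ is the sign of continuous scores that are almost surely nonzero, the last term tends to zero with $r$. The sample complexity is then that of learning $f$ on unmodified data, and the strategic VC dimension of its class plays no role. The required resolution $1/s$ is polynomial in $n,\ell,C,1/\varepsilon,1/r$ whenever $k<\ell$ or $k=O(\log n)$.

**Noisy knowledge.** Several weakly informed witnesses can replace an informed one.

**Theorem 2.** *Let $G$ have minimum degree $\delta$, let $\ell\ge2$, let $f$ have depth $K$, and let $x$ take finitely many values. Suppose every user has a $\tau$-guess about each neighbor. Suppose also that, for each $i$, the events that the guesses about $i$ are correct are independent.*

*For all $C\ge1$ and $\varepsilon\in(0,1)$, there is a randomized classifier of depth $K+1$ such that, under (A1) and (A2), an equilibrium exists. In every equilibrium nobody moves farther than $\varepsilon$, and in every round the expected fraction of predictions that differ from $f(x)$ is at most*

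$$
\varepsilon+\frac1{\tau^2(\delta+1)}.
$$

*Proof.* Order the users, and let the witnesses of $i$ be her earlier neighbors. Use Lemma 1 to make all possible profiles regular, and build the randomized version with $p=\varepsilon$. By Proposition 3, witnesses send their guesses. If $i$ has $m$ witnesses, Hoeffding's inequality bounds the probability of a wrong verdict by $e^{-2\tau^2m}$.

In a uniformly random order, $m$ is uniform on $\{0,\dots,\deg i\}$. The average of this bound is therefore at most

$$
\frac{1}{(\deg i+1)(1-e^{-2\tau^2})}\le\frac1{\tau^2(\delta+1)}.
$$

Fix an order for which the sum of the bounds over all users is at most its average. The bonus adds at most $\varepsilon$. ∎

**Deterministic classifiers.** A lender may be unable to randomize its decisions. The deterministic version avoids lotteries. It also tolerates arbitrarily cheap manipulation and arbitrarily patient users.

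A set *dominates* a user if it contains her or one of her neighbors. Let $\gamma(G)$ be the size of a smallest set that dominates all users.

**Theorem 3.** *Let $S$ be a dominating set of $G$, and let $\ell\ge2$. For every distribution of $x$, target $f$ of depth $K$, $C\ge1$ and $\varepsilon\in(0,1)$, there is a deterministic classifier of depth $K+1$ with the following property on a set of profiles of probability at least $1-\varepsilon$.*

*For informed users satisfying (A1), a subgame-perfect equilibrium exists. In every such equilibrium, and under myopic responses, each user $i\notin S$ never moves and always receives $f_i(x)$. Users in $S$ move at most once, by at most $\varepsilon$, and are accepted if they move.*

*Proof.* Give each user outside $S$ one witness in $S$. Apply Lemma 1 with $r\le\varepsilon/C$, and then Proposition 3 in the deterministic version. ∎

**Tightness.** We now show that sacrificing some users is unavoidable. Take $v=2$ and costs $\beta\|\cdot\|$. Call a reported profile *settled* if every rejected user is at her true features and cannot become accepted at cost less than $2$. Pure Nash equilibria of the one-round game are settled. So is any limit of the myopic dynamics in which all movers end up accepted, as happens for the linear GNNs of Eilat et al.

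Fix distinct $x^+,x^-\in\mathbb R^\ell$, and let users with features $x^\pm$ have label $\pm1$. Let $\pi(G)$ be the least $m$ for which some deterministic depth-one classifier has a settled outcome with at most $m$ errors, for every $x\in\{x^+,x^-\}^n$ and every $\beta\in(0,1]$.

Let $\gamma^{\mathrm i}(G)$ be the maximum, over independent sets $J$, of the size of a smallest set dominating all of $J$.

**Theorem 4.** *For $\ell\geq 2$ and every graph $G$,*

$$
\gamma^{\mathrm i}(G)\le\pi(G)\le\gamma(G).
$$

*In particular, $\pi(G)=\gamma(G)$ for chordal graphs. As $\delta\to\infty$, the supremum of $\pi(G)/n$ over graphs of minimum degree at least $\delta$ is $(1+o(1))\ln\delta/\delta$.*

*Proof.* For the upper bound, apply Theorem 3 with $K=0$, the uniform distribution on the $2^n$ profiles, and $\varepsilon<2^{-n}$. The outcome is settled, because rejected users are non-signers and cannot affect their own predictions.

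For the lower bound, fix $h$ and an independent set $J$. Give all users outside $J$ the features $x^-$. For $i\in J$, let $A_i$ be the set of positions at which $i$ is accepted when all her neighbors report $x^-$. Put $x_i=x^+$ if $A_i$ is empty, and $x_i=x^-$ otherwise. Choose $\beta$ so small that each nonempty $A_i$ can be reached from $x^-$ at cost less than $2$.

Let $M$ be the set of misclassified users in a settled outcome. Suppose $i\in J$ has no neighbor in $M$. Her neighbors are then all rejected, so they all report $x^-$. If $A_i$ is empty, she is positive and rejected. Otherwise she is negative and, since the outcome is settled, accepted. In both cases $i\in M$. Hence $M$ dominates $J$, which proves the lower bound.

Chordal graphs satisfy $\gamma^{\mathrm i}=\gamma$ (Aharoni et al., 2002). Graphs of minimum degree at least $\delta>1$ satisfy $\gamma(G)\le n(1+\ln(\delta+1))/(\delta+1)$ (Alon & Spencer, 2016, Theorem 1.2.2).

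For the matching example, Alon (1990) shows that there are $\delta$-uniform hypergraphs with $N$ vertices and $m$ edges in which every set meeting all edges has size at least $(1-o(1))(N+m)\ln\delta/\delta$. For large $\delta$ this forces $N>\delta$. Form a clique on the $N$ vertices, and add one node per hyperedge, adjacent to its $\delta$ vertices. This graph has minimum degree at least $\delta$, and the added nodes are independent.

In any set that dominates the added nodes, replace each added node by one of its neighbors. The result meets every hyperedge. Hence $\gamma^{\mathrm i}\ge(1-o(1))n\ln\delta/\delta$. ∎

Myopic users can also be led to outcomes that are not settled. In the response model of Eilat et al., this removes the loss altogether, even with a single feature.

**Proposition 4.** *Let $G$ have no isolated nodes, and let $\ell\ge1$. For every distribution of $x$, target $f$ of depth $K$, $C\ge1$ and $\varepsilon\in(0,1)$, there is a deterministic classifier of depth $K+1$ with the following property. With probability at least $1-\varepsilon$, myopic users satisfying (A1) stop after one round, move by at most $\varepsilon$, and all receive $f_i(x)$.*

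The proof is in Appendix B.2.

## 5 Discussion

The failure of universal approximation in strategic classification is tied to classifying users in isolation. Once predictions may depend on informed neighbors, one more layer recovers nearly all of the non-strategic accuracy, with almost no effort from users. The guarantee does not rely on myopia or on selecting a favorable equilibrium.

It does have limits. The added layer is discontinuous and reads features exactly, and we have not analyzed measurement noise. Users must place some value on every round, since this is what makes witnesses sign at once. Users also care only about their own outcomes, so altruism and bribes fall outside Eq. (1). Because the incentive to testify correctly is small, robustness to bribes is the most important remaining question. Finally, the lower bound of Theorem 4 concerns worst-case profiles and settled outcomes, and does not cover mixed equilibria.

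## Ethics and societal implications

The witness layer rewards people for reporting on their friends, and it knowingly risks misclassifying a few users to obtain those reports. The construction in Proposition 4 goes further, since it induces effort with a prospect of acceptance that may then be withdrawn. These results describe what a graph-based rule can do, and they are not a recommendation to deploy one. They also matter for auditing, because a rule that reads only ordinary features can still extract what users know about one another.

## A Analysis

### A.1 Regular profiles (Lemma 1)

View $f_i$ as a function of the features within graph distance $K$ of $i$. Measure distance on this space by the largest Euclidean displacement of a user. By inner regularity of Borel probability measures, there are compact sets $Q_i^\pm\subseteq\{f_i=\pm1\}$ whose union has probability at least $1-\varepsilon/(2n)$.

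Let $\tilde f_i$ be the sign of the nearer set, with ties resolved as $+1$ and an empty set treated as infinitely far away. Disjoint compact sets are a positive distance apart. Hence, for all small $r$, with probability at least $1-\varepsilon/2$ the profile is $r$-stable for $\tilde f$ and satisfies $\tilde f(x)=f(x)$.

Put $\kappa=\varepsilon\rho/(4n)$. For $u$ uniform on $[0,\rho)$, some height lies within $\kappa$ of $L$ with probability at most $\varepsilon/2$. Some fixed $u$ does at least as well. If $x$ takes finitely many values, choose $\varepsilon$ below the smallest of their probabilities. ∎

### A.2 Existence of equilibria (Proposition 3)

For $t\ge2$ and a profile $z$, let $\Gamma(t,z)$ be the game that starts at $z$ before round $t$ and allows only admissible moves. Its payoffs do not involve types. Its action sets are finite and nonempty. By Eq. (6), user $i$'s payoff in round $t'$ lies in $[-v_{i,t'},v_{i,t'}]$. Payoff tails therefore vanish uniformly, that is, the game is continuous at infinity.

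A multistage game with observed actions, finite action sets and payoffs continuous at infinity has a subgame-perfect equilibrium in behavior strategies (Fudenberg & Levine, 1983). So each $\Gamma(t,z)$ has one.

These equilibria can be chosen measurably in $z$. Partition the profiles according to the signers' admissible first moves and the values of $f$ on the finitely many profiles reachable afterwards. This gives countably many Borel classes. Within a class, the games differ only in their first-move costs, which are continuous in $z$. The equilibrium correspondence on a class thus has closed graph and nonempty values in a compact metrizable strategy space. The Kuratowski–Ryll-Nardzewski theorem gives a Borel selection.

Now define strategies in the full game.

- In round 1, non-signers stay. Each signer moves to a nearest point carrying her guesses, chosen from $\Sigma$ in the randomized version and from $\Sigma'$ in the deterministic version. Ties are broken lexicographically.
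- From round 2, users follow the selected equilibrium of $\Gamma(2,z^1)$.
- After any later round $t$ in which someone moves inadmissibly, they restart with the selected equilibrium of $\Gamma(t+1,z^t)$.

These strategies are admissible at every history. As in Proposition 2, no user can influence her verdicts. By Eqs. (5) and (6), any deviation is improved by switching to the safe plan at its first inadmissible move. It therefore suffices to check admissible deviations.

From round 2 on, these are unprofitable by subgame perfection in $\Gamma$, whatever the beliefs. In round 1, the proof of Proposition 3 shows that making the prescribed move and then staying is optimal against any admissible play of the others. The prescribed continuation is at least as good as staying. The strategies thus form an equilibrium. ∎

## B Additional analytic results

### B.1 The baseline (Proposition 1)

In either case, user $i$ faces an expected acceptance function $H:\mathbb R^\ell\to[0,1]$ that does not depend on her true features or cost. For $\mu=1/\beta_i$, define

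$$
F^\pm(\mu)=\sup_w\big(2\mu H(w)-\|w-x^\pm\|\big).
$$

Let $a^\pm(\mu)$ be her equilibrium acceptance probability given $x_i=x^\pm$ and $\mu$. The function $F^\pm$ is convex, and $2a^\pm(\mu)$ is a subgradient at $\mu$. Hence

$$
2\int_1^2a^\pm(\mu)\,d\mu=F^\pm(2)-F^\pm(1).
$$

The triangle inequality gives $|F^+-F^-|\le\Delta$, so $\int_1^2(a^+-a^-)\,d\mu\le\Delta$. Her expected accuracy is $\frac12+\frac12\int_1^2(a^+-a^-)\,d\mu\le(1+\Delta)/2$. ∎

### B.2 Myopic users (Proposition 4)

By the first step of Appendix A.1, we may replace $f$ by a target of the same depth such that, with probability at least $1-\varepsilon$, the two agree at $x$ and $x$ is $r$-stable. Take $r\le\varepsilon/C$.

Give every user one neighbor as her witness, now allowing cycles, and let $k$ bound the number of clients. Put $s=r/(2^kC)$. Call a point signed if its height lies in $u+s\mathbb Z$, and read its message from the index of that height modulo $2^k$. Choose $u$ so that almost surely no $x_i$ is signed.

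Define $h_i(z)$ as follows.

- If $i$'s witness is unsigned, accept $i$ exactly when $z_i$ is signed and her message agrees with $f(z)$ on all her clients.
- If $i$'s witness is signed, follow the witness's bit for $i$.

Initially all users are unsigned. Within $\|\cdot\|_i$-distance $r$ of $x_i$, stability shows that the accepted points are exactly the signed points whose message agrees with $f(x)$. This set is compact, and it is nonempty by the choice of $s$. Reaching it costs at most $\beta_{i,1}r\le\varepsilon v_{i,1}<v_{i,1}$.

So in round 1 every user moves to a nearest such point. From then on, $h_i=\mathbf 1\{f_i(x)=1\}$ regardless of $i$'s own position, and nobody moves again. ∎
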